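\documentclass{llncs}

\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\cv}{^{\smallsmile}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\step}{\mathit{step}}
\newcommand{\ra}[1]{\overrightarrow{#1}}
\newcommand{\la}[1]{\overleftarrow{#1}}
\newcommand{\lend}{\mathord{\triangleleft}}
\newcommand{\rend}{\mathord{\triangleright}}

\begin{document}

\title{Undecidable entailment from one sentence\\ over one relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Graph saturation is a semi-decision procedure for equations between terms built from binary relations by composition, converse and intersection.
Joosten proved that consistency and entailment for such sentences are undecidable, using unboundedly many sentences and relation symbols.
We give one fixed equation, over one relation symbol and with only composition and converse, whose consequences of the same form are undecidable.
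The same holds for inclusions, and with intersection in place of converse.
In each case no algorithm separates the consequences from the sentences that have a finite countermodel.
For terms without identity, top, bottom or constants, these two pairs of operations are exactly the minimal ones for which entailment over one symbol, or from one inclusion, is undecidable.
We also show that consistency is undecidable for a single sentence over one relation symbol, if it may use all three operations, identity, top and two constants.
With at most one constant, consistency of a single sentence is decidable.
\end{abstract}

\section{Introduction}

Which invariants follow from a given set of invariants, and can the given ones be satisfied at all?
Joosten~\cite{Joosten} studies these questions for information systems that are specified by binary relations.
An invariant is a \emph{sentence}: an equation between terms built with composition, converse and intersection.
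His saturation procedure detects every entailment and every inconsistency, but it may run forever on other inputs.
He shows that this cannot be avoided, by a reduction from the intersection problem for context free grammars that follows Krisnadhi and Lutz~\cite{KL}.

That reduction spends a sentence on every production and a relation symbol on every letter.
This leaves room for a decision procedure for specifications with very few sentences or symbols.
We show that entailment is already undecidable for one fixed sentence $u=v$, in which $u$ and $v$ are words in a relation $r$ and its converse.
In algebraic terms, the word problem for semigroups of relations with converse is undecidable for one generator and one defining relation.

\subsection{Approach}

Saturation under an inclusion $u\sqsubseteq v$ can do only one thing: it finds a match of $u$, and attaches a copy of $v$ between the two ends of that match.
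All copies are alike, so we store information in the places where they are attached.
Each copy of $v$ has a number of \emph{ports}, and a step of a queue machine is recorded by the ports to which the next copy is attached.
The term $u$ has a separate stretch for every instruction.
A match does real work in one stretch and idles in the others.

With intersection, a match can idle along a parallel branch.
With only converse there are no branches, since a copy of $v$ is a path.
A match must then idle by walking back and forth on the same path that other matches travel on, and two matches that meet can exchange their continuations.
We control this with a timetable: idle matches wait in a fixed order, so that no travelling match has to pass them.

\subsection{Related Work}

Earlier results bound either the number of sentences or the number of symbols.

\paragraph{Word Problems.}
With composition alone, entailment between inclusions is reachability in a string rewriting system; see Grahne and Thomo~\cite{GT}.
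It is therefore undecidable for three equations over two symbols, by Matiyasevich~\cite{Mat}, and for three inclusions, by Matiyasevich and S\'enizergues~\cite{MS}.
The case of one equation is the classical one-relation word problem~\cite{NB}, which we do not settle.
Gray~\cite{Gray} found a one-relator inverse monoid with an undecidable word problem.
His theorem concerns partial injections and several generators, whereas ours concerns a single arbitrary relation.

\paragraph{Existential Rules.}
An inclusion is a special existential rule, and saturation is a form of the chase~\cite{BV}.
Baget, Lecl\`ere and Mugnier~\cite{BLM} showed that entailment is undecidable for a single existential rule.
The two sides of such a rule are arbitrary conjunctions of atoms, and may share any number of variables.
In our rule with converse, both sides are oriented paths over one binary predicate, and they share only their endpoints.
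The data and the query are oriented paths as well.

\paragraph{Reductions to One Relation.}
Nakamura~\cite{Nakamura} proved that validity is undecidable for one relation with composition, union and complement.
Tan, Van den Bussche and Zhang~\cite{TVZ} proved that finite satisfiability is undecidable for one relation with composition, union and difference.
Our sentences have neither union nor any form of negation.
We borrow two encodings.
Section~\ref{sec:timetables} uses the oriented paths of Bul\'in, Deli\'c, Jackson and Niven~\cite{BDJN}, who build on Feder and Vardi~\cite{FV}.
Sections~\ref{sec:onesymbol} and~\ref{sec:consistency} encode labels by intersecting a relation with its powers, as is done in~\cite{TVZ,Nakamura}.

\subsection{Contributions and Paper Outline}

Theorem~\ref{thm:main} gives a fixed sentence over one symbol with an undecidable entailment problem, also over finite graphs.
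It uses composition and either one of the other two operations.
Theorem~\ref{thm:classification} shows that neither operation can be dropped, for terms without identity, top, bottom or constants.
Theorem~\ref{thm:consistency} allows these special symbols and determines how many sentences make consistency undecidable: one with two constants, two without constants, and three without constants if all are inclusions.

Section~\ref{sec:background} recalls the language.
Section~\ref{sec:machines} says what it means for an inclusion to simulate a queue machine.
Sections~\ref{sec:converse} and~\ref{sec:intersection} construct simulations with converse and with intersection.
The theorems are stated and proved in Section~\ref{sec:undecidable}, and Section~\ref{sec:conclusion} concludes.

\section{Background and Problem Statement}\label{sec:background}

We use the language of~\cite{Joosten}, writing composition as juxtaposition.

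\begin{definition}[Graph, Term, Sentence]
A \emph{graph} has a nonempty set of vertices, and directed edges that are labeled with relation symbols.
\emph{Terms} are built from relation symbols by composition $e\,e'$, converse $e\cv$ and intersection $e\sqcap e'$.
For a symbol $\ell$, the relation $\sem{\ell}G$ consists of the pairs joined by an $\ell$-edge of $G$.
This extends to terms through the usual operations on relations.
A \emph{sentence} $e=e'$ holds in $G$ if $\sem eG=\sem{e'}G$.
An \emph{inclusion} $e\sqsubseteq e'$ holds in $G$ if $\sem eG\subseteq\sem{e'}G$.
\end{definition}

An inclusion is equivalent to the sentence $e=e\sqcap e'$.
When we list the operations of an inclusion, we count only those in $e$ and $e'$.

\begin{definition}[Standard, Consistent, Entails]
The \emph{special} symbols are $\one$, $\top$, $\bot$ and a possibly empty set of \emph{constants}.
All other symbols are \emph{ordinary}.
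A graph is \emph{standard} if $\one$, $\top$ and $\bot$ denote the identity, the full and the empty relation, and each constant $c$ is a vertex and denotes $\{(c,c)\}$.
A \emph{model} of a set of sentences $\mathcal T$ is a standard graph in which they all hold.
The set $\mathcal T$ is \emph{consistent} if it has a model.
It \emph{entails} a sentence if that sentence holds in all its models.
\end{definition}

A term is \emph{plain} if all its symbols are ordinary.
For a set $O$ of operations, an \emph{$O$-term} is a plain term that uses only operations from $O$.
Until Section~\ref{sec:consistency} all terms are plain and there are no constants.
Any graph over ordinary symbols can then be made standard by adding edges for $\one$ and $\top$, and we leave these edges implicit.

A plain term $e$ has a graph $\E(e)$ with a \emph{left end} and a \emph{right end}.
For a symbol, it is one edge from the left end to the right end.
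Converse exchanges the ends, composition joins two graphs in series, and intersection joins them in parallel.
A \emph{homomorphism} is a map on vertices that preserves labeled edges.
The following is shown in~\cite[Section~4]{Joosten}, by induction on $e$.

\begin{lemma}\label{lem:hom}
We have $(x,y)\in\sem eG$ if and only if some homomorphism $\E(e)\to G$ sends the left end to $x$ and the right end to $y$.
\end{lemma}

We need saturation for a single inclusion only.

\begin{definition}[Attach, Grown]
To \emph{attach} $v$ at a pair of vertices $(x,y)$ is to add a fresh copy of $\E(v)$, and to identify its left end with $x$ and its right end with $y$.
A graph is \emph{grown} from $p$ by $u\sqsubseteq v$ if it is the union of a finite or infinite sequence $\E(p)=G_0,G_1,\dots$, where $G_{i+1}$ arises from $G_i$ by attaching $v$ at a pair in $\sem u{G_i}$.
\end{definition}

\begin{lemma}\label{lem:grown}
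Let $G$ be grown from $p$ by $u\sqsubseteq v$, and let $u\sqsubseteq v$ hold in $G'$.
Then every homomorphism $\E(p)\to G'$ extends to $G$.
In particular, if the pair of ends of $\E(p)$ is in $\sem qG$, then $u\sqsubseteq v$ entails $p\sqsubseteq q$.
\end{lemma}
\begin{proof}
A homomorphism $G_i\to G'$ sends a pair in $\sem u{G_i}$ to a pair in $\sem u{G'}\subseteq\sem v{G'}$.
By Lemma~\ref{lem:hom} it extends to the copy of $\E(v)$ attached there.
Take the union of these extensions.
The last claim follows from Lemma~\ref{lem:hom} for $p$ and for $q$.\qed
\end{proof}

\section{Queue Machines and Simulations}\label{sec:machines}

Both constructions start from a queue machine that keeps its state in the last letter of its queue.

\begin{definition}[Queue Machine]
A \emph{queue machine} has a finite alphabet $\Gamma$ with two distinct letters $\#$ and $f$, and a set of \emph{instructions} $(a,e,c)$ with $a\in\Gamma\setminus\{f\}$, $e\in\Gamma\cup\{\varepsilon\}$ and $c\in\Gamma$.
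The instruction applies to a word that ends with $a$ and has the prefix $e$.
It removes that prefix and appends $c$.
At most one instruction may apply to any word.
On an \emph{input} $w\in(\Gamma\setminus\{f\})^*$, the machine starts from the queue $w\#$.
It \emph{accepts} if it appends $f$, and \emph{rejects} if it stops without doing so.
\end{definition}

The queue is never empty.
The next lemma is the usual simulation of a tape by a queue, adapted to this format.

\begin{lemma}\label{lem:machine}
There is a queue machine for which no decidable set contains all accepted inputs and no rejected input.
\end{lemma}
\begin{proof}
Take a deterministic Turing machine whose accepted and rejected inputs are recursively inseparable~\cite{Rogers}.
Write its configurations as words over an alphabet $\Theta$ with a blank $\square$, recording the state in the scanned symbol.
A function $\varphi:\Theta^3\to\Theta$ gives each symbol of the next configuration from the three symbols at and around its position.

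Besides $\#$ and $f$, the letters are the tuples $(\gamma,\alpha,\beta,i)\in\Theta^3\times\{0,1,2\}$, with \emph{content} $\gamma$, \emph{memory} $(\alpha,\beta)$ and \emph{flag} $i$.
We give $\#$ the memory $(\square,\square)$ and the flag $0$.
Suppose that the last letter has memory $(\alpha,\beta)$, and put $\nu(\gamma,i)=(\varphi(\alpha,\beta,\gamma),\beta,\gamma,i)$.
If the flag of the last letter is $0$, the machine removes the first letter.
It appends $\nu(\gamma,0)$ if that letter has content $\gamma$, and $\nu(\square,1)$ if it is $\#$.
If the flag is $1$ or $2$, it removes nothing and appends $\nu(\square,2)$ or $\#$ respectively.

A configuration of length $n$ followed by $\#$ thus turns, in $n+3$ steps, into the next configuration, of length $n+2$, followed by $\#$.
Finally, let the machine append $f$ in place of any letter whose content shows the accepting state.
Delete the instructions that append a letter whose content shows the rejecting state.\qed
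\end{proof}

We fix this machine for the rest of the paper.

\begin{definition}[Simulation]\label{def:simulation}
A \emph{simulation} consists of plain terms $u$, $v$, $z$, and of plain terms $p_w$, $q_w$ computable from the input $w$, with the following properties.
\begin{description}
\item[(S1)] If $w$ is accepted, there is a graph $G$ grown from $p_w$ by $u\sqsubseteq v$ such that the pair of ends of $\E(p_w)$ is in $\sem{q_w}G$, and $\sem zG\neq\emptyset$.
\item[(S2)] If $w$ is not accepted, there is a graph $G$ in which $u\sqsubseteq v$ holds, $p_w\sqsubseteq q_w$ fails, and $\sem zG=\emptyset$.
If $w$ is rejected, $G$ can be taken finite.
\end{description}
\end{definition}

The term $z$ is needed only for the result on consistency.

\section{A Simulation with Composition and Converse}\label{sec:converse}

This section constructs a simulation from words in $r$ and $r\cv$.
We first show that such words can describe timetables, then give a timetable for the machine, and finally determine all journeys that it allows.

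\subsection{Timetables as Terms}\label{sec:timetables}

Let $T$ be a number, to be chosen in Definition~\ref{def:cell}.
We call $0,\dots,T$ the \emph{ticks}.

\begin{definition}[Network, Line, Journey]
A \emph{network} consists of \emph{stations} and \emph{links}.
A link joins two distinct stations, its left and its right end.
At each tick, a link \emph{offers} at most one \emph{move} $s\to s'$, where $s$ and $s'$ are among its ends.
The move $s\to s$ is a \emph{stay} at $s$.
A \emph{line} is a finite sequence of at least two stations, with a link from each station to the next.
A \emph{journey} from $s_0$ to $s_T$ is a sequence $s_0,\dots,s_T$ such that some link offers $s_{t-1}\to s_t$ at tick $t$, for $1\le t\le T$.
\end{definition}

Journeys do not use tick $0$, which is reserved for the term $z$.
For a set $I\subseteq\{1,\dots,2T+2\}$, put
\[
Z_I=r\,Z_{I,1}\cdots Z_{I,2T+2}\,r,\qquad
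Z_{I,i}=\begin{cases} r&\text{if } i\in I,\\ r\,r\cv r&\text{otherwise.}\end{cases}
\]
By~\cite[Observation~3.1]{BDJN}, a homomorphism $\E(Z_I)\to\E(Z_J)$ exists if and only if $I\subseteq J$.
Give the vertices of these paths \emph{levels}, so that every edge goes up by one level and the left end has level $0$.
The right end then has level $2T+4$, and all other vertices lie strictly in between.
Such a homomorphism therefore preserves both ends.

For an end $s$ of a link, let $I(s)$ contain $2t+1$ if the move of that link at tick $t$ departs from $s$, and $2t+2$ if it arrives at $s$.
The \emph{term of a link} with left end $s$ and right end $s'$ is $Z_{I(s)}\,(Z_{I(s')})\cv$.
The \emph{term of a line} is the composition of the terms of its links.
The \emph{graph of a network} is obtained by replacing each link by the graph of its term.
Put
\[
\step_t=Z_{\{2t+1\}}\,(Z_{\{2t+2\}})\cv,\qquad u=\step_1\cdots\step_T .
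\]

\begin{lemma}\label{lem:step}
In the graph of a network, $\step_t$ denotes the set of moves offered at tick $t$.
Hence $u$ denotes the set of pairs $(s,s')$ with a journey from $s$ to $s'$.
\end{lemma}
\begin{proof}
The graph consists of paths $\E(Z_J)$, two for each link.
The stations are its vertices of level $0$.
Each link has one vertex of level $2T+4$, where its two paths meet.
A homomorphism from $\E(Z_I)$ into the graph preserves differences of levels, and so it preserves levels.
The interior of $\E(Z_I)$ is connected and has intermediate levels, so it is mapped into the interior of a single path $\E(Z_J)$.
Thus $Z_I$ denotes the pairs of ends of those paths $\E(Z_J)$ with $I\subseteq J$.

It follows that $\step_t$ relates $s$ to $s'$ exactly if one link has a move departing from $s$ and a move arriving at $s'$ at tick $t$.
A link offers at most one move per tick, so this move is $s\to s'$.\qed
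\end{proof}

\subsection{The Cell and the Input Line}

Identify $\Gamma$ with $\{1,\dots,k\}$ and put $K=k+2$.
The term $v$ will describe a line with stations $0,\dots,4K$, among which we name
\[
x_c=c,\qquad y_c=K+c,\qquad A_c=2K+c,\qquad B_c=3K+c\qquad(c\in\Gamma).
\]
The stations $x_c$ and $y_c$ are \emph{ports}, where other cells will be attached.
A journey waits at $B_c$ before it leaves a cell, and at $A_c$ after it arrives in one.
We also write $x_0=0$ and $B_0=3K$.

The \emph{run} $[s,s']$ is the sequence of moves that leads straight from $s$ to $s'$ along this line.
A \emph{route} is a sequence of runs and \emph{pauses}, and it has a letter as its \emph{colour}.
Each move and each pause takes one tick.
We use the following routes.
\[
\begin{array}{l@{\qquad}c@{\qquad}l}
\text{name}&\text{colour}&\text{route}\\ \hline
\mathit{load}(c),\ c\in\Gamma & c & [B_c,4K],\ \text{pause}\\
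\mathit{enter} & \# & [B_\#,4K],\ \text{pause},\ [0,A_\#]\\
\text{instruction }(a,\varepsilon,c) & c & [B_c,4K],\ [y_a,A_c]\\
\text{instruction }(a,e,c),\ e\in\Gamma & c & [B_c,4K],\ [y_a,x_e],\ [0,A_c]\\
\mathit{back}(e),\ e\in\Gamma & f & [B_f,4K],\ [y_f,0],\ [x_e,A_f]\\
\mathit{leave} & f & [B_f,4K],\ [y_f,0],\ \text{pause}
\end{array}
\]
Consecutive runs do not connect within one line.
They connect when an end of one line is attached at the appropriate port of another, and this is how a route reads information.

\begin{definition}[Cell]\label{def:cell}
A \emph{cell} is a line with stations $0,\dots,4K$ that offers exactly the following moves.
The four phases are consecutive, and $T$ is their total length.
\begin{enumerate}
\item At ticks $1$ and $2$, the link to the right of $x_c$ offers a stay at $x_c$, for $0\le c\le k$.
At tick $1$, the last link also offers a stay at $4K$.
\item During the next $3K$ ticks, the runs $[x_c,B_c]$ for $0\le c\le k$ are offered simultaneously.
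\item Next, every route gets a \emph{window} of ticks in which its moves are offered in turn.
The windows come in order of non-increasing colour.
At every tick of a window of colour $c$, the link to the right of $A_b$ offers a stay at $A_b$ for $c\le b\le k$, and the link to the left of $B_b$ offers a stay at $B_b$ for $0\le b\le c$.
\item During the last $K$ ticks, the run $[B_0,4K]$ and the runs $[A_c,y_c]$ for $c\in\Gamma$ are offered simultaneously.
\end{enumerate}
\end{definition}

No link offers two moves at the same tick.
In phases 1, 2 and 4 this is immediate.
In a window of colour $c$, the stays use different links because $B_0=A_k+2$.
All these links lie between $A_c$ and $B_c$, and the route uses no link there.

\begin{definition}[Input Line]
For an input $w=w_1\cdots w_n$, the line $L_w$ begins with stations $W_0,P_0,W_1,P_1,\dots,W_{n+1},P_{n+1}$.
The links between them offer exactly the following moves.
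\begin{itemize}
\item The link between $W_i$ and $P_i$ offers a stay at $W_i$ at ticks $3,\dots,T-1$, and $W_i\to P_i$ at tick $T$.
If $i\le n$, it offers $P_i\to W_i$ at tick $1$.
If $i=0$, it offers a stay at $W_0$ at tick $2$.
If $i=n+1$, it offers $W_i\to P_i$ at tick $0$.
\item For $1\le i\le n$, the link between $P_{i-1}$ and $W_i$ offers $W_i\to P_{i-1}$ at tick $2$, and $P_{i-1}\to W_i$ at the pause of $\mathit{load}(w_i)$.
\item The link between $P_n$ and $W_{n+1}$ offers a stay at $P_n$ at the pause of $\mathit{enter}$, and $P_n\to W_{n+1}$ at the pause of $\mathit{leave}$.
\end{itemize}
The line ends with the \emph{faulty cell}, which has left end $P_{n+1}$ and a right end that we call $R$.
It differs from a cell only in that its first link offers nothing at tick $1$.
\end{definition}

Let $v$ be the term of a cell and $p_w$ the term of $L_w$.
Let $q_w$ be the term of $L_w$ with the faulty cell replaced by a cell, and put $z=\step_0\,\step_1$.

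\begin{lemma}\label{lem:valid}
The inclusions $v\sqsubseteq u$ and $q_w\sqsubseteq p_w$ hold in every graph.
\end{lemma}
\begin{proof}
A cell has a journey from its left end to its right end: stay twice, run to $B_0$, stay during all windows, and run to $4K$.
Lemmas~\ref{lem:step} and~\ref{lem:hom} give $v\sqsubseteq u$.
The term $q_w$ arises from $p_w$ by replacing one factor $Z_I$ by a factor $Z_J$ with $I\subseteq J$.
The homomorphism $\E(Z_I)\to\E(Z_J)$ shows that $Z_J\sqsubseteq Z_I$ holds in every graph.\qed
\end{proof}

\subsection{The Network of a Computation}

Let $c_1,c_2,\dots$ be the letters of $w\#$, followed by the letters that the machine appends on input $w$.
This sequence may be finite or infinite.
For $m>n$, let $h(m)$ be the number of letters that have been removed at the moment when $c_m$ is the last letter.
The queue at that moment is $c_{h(m)+1}\cdots c_m$.
Thus $h(n+1)=0$ and $h(m)<m$.

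The network $N_w$ consists of $L_w$ and of cells $C_{i,m}$, where $0\le i\le n$, and where $m$ is $0$ or an index of the sequence.
They are attached as follows:
\begin{align*}
\text{left end of }C_{i,m}&=\begin{cases}P_i&\text{if } m=0,\\ \text{port }x_{c_m}\text{ of }C_{i,m-1}&\text{if } m>0,\end{cases}\\
\text{right end of }C_{i,m}&=\begin{cases}P_m&\text{if } m\le n,\\ \text{port }y_{c_m}\text{ of }C_{n,h(m)}&\text{if } m>n.\end{cases}
\end{align*}
The chain $C_{n,0},C_{n,1},\dots$ records the computation.
Its left ends spell the letters.
Its right ends first scan the input, and then mark the front of the queue.
The cells $C_{i,0}$ with $i<n$ are needed to obtain $C_{n,0}$, whose ends may be too far apart for a journey in $L_w$.
Their chains are a by-product.

We distinguish two kinds of journey through cells, counting the faulty cell as a cell.
A journey \emph{crosses} a cell if it takes the run $[x_0,B_0]$ of that cell, stays at $B_0$, and takes the run $[B_0,4K]$.
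A journey \emph{follows} a route of colour $c$ from a cell if it does the following.
It starts at the port $x_c$ of that cell, stays twice, runs to $B_c$, and stays until the window of the route.
It then makes the moves of the route in turn, each in some cell, and at a pause it makes a move from a station $P_i$.
If this brings it to $A_c$ in some cell, it stays there until phase 4 and ends at the port $y_c$ of that cell.
If this brings it to $W_i$, it stays there until the last tick and ends at $P_i$.

\begin{lemma}\label{lem:accept}
The graph of $N_w$ is grown from $p_w$ by $u\sqsubseteq v$, and (S1) holds.
\end{lemma}
\begin{proof}
We add the cells in order of $m$, and for equal $m$ in order of $i$.
By Lemma~\ref{lem:step} it suffices to give, for each cell, a journey between its ends that uses only $L_w$ and earlier cells.

For $C_{0,0}$, move from $P_0$ to $W_0$, stay, and return at tick $T$.
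For $C_{i,0}$ with $i>0$, move from $P_i$ through $W_i$ to $P_{i-1}$, and cross $C_{i-1,0}$.
For $C_{i,m+1}$, follow a route from $C_{i,m}$.
If $m<n$, the route $\mathit{load}(w_{m+1})$ leads through $P_m$ to $W_{m+1}$.
If $m=n$, the route $\mathit{enter}$ leads through $P_n$ into $C_{n,0}$.
If $m>n$, take the route of the instruction $(c_m,e,c_{m+1})$ that the machine applies.
Its first run ends at the port $y_{c_m}$ of $C_{n,h(m)}$.
If $e=\varepsilon$, the journey remains in that cell.
Otherwise $e=c_{h(m)+1}$, and the journey passes through the port $x_e$ into $C_{n,h(m)+1}$.
In both cases it ends at the port $y_{c_{m+1}}$ of $C_{n,h(m+1)}$.

Now suppose that $w$ is accepted.
Then some cell has its right end at the port $y_f$ of a cell $C_{n,j}$.
If $j>0$, follow $\mathit{back}(c_j)$ from the former cell.
This allows us to attach a cell with its right end at the port $y_f$ of $C_{n,j-1}$.
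Repeat this until $j=0$.
Following $\mathit{leave}$ then allows us to attach a cell with its right end at $P_{n+1}$.

The last link of this cell offers a stay at $P_{n+1}$ at tick $1$, so $z$ denotes a nonempty relation.
This stay is also the move that the faulty cell lacks, so there is now a journey from $P_{n+1}$ to $R$.
After attaching a cell there, $q_w$ relates $W_0$ to $R$.\qed
\end{proof}

It remains to show that there are no unintended journeys.
The order of the windows is used in the next proof.

\begin{lemma}\label{lem:journeys}
Every journey in $N_w$ is of one of the following kinds.
\begin{enumerate}
\item It goes from $P_0$ to $P_0$.
\item It crosses a cell.
It starts at the left end of that cell, or it starts at $P_i$ with $1\le i\le n$ and that left end is $P_{i-1}$.
\item It follows a route from a cell.
\end{enumerate}
\end{lemma}
\begin{proof}
At tick $3$, a journey either stays at some $W_i$ or begins a run $[x_c,B_c]$.
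In the first case it arrived at $W_i$ at tick $2$, so $i=0$ and it started at $P_0$.
From tick $3$ onwards, a journey at a station $W_i$ can only stay there and move to $P_i$ at tick $T$.
This gives the first kind.

In the second case, consider ticks $1$ and $2$.
The only moves other than stays are $P_i\to W_i$ at tick $1$ and $W_i\to P_{i-1}$ at tick $2$, and there is no stay at any $W_i$ at tick $1$.
So the journey stayed twice at $x_c$, or else $c=0$ and it came from $P_i$ as described.
It has to complete its run, because attached cells offer no moves on their first or last link during the rest of phase 2.
Likewise, a journey that begins a run of phase 4 has to complete it.
It remains to examine phase 3.

In a window of colour $d$, call the stations $A_d,\dots,A_k$ and $B_0,\dots,B_d$ \emph{open}.
These are the only stations at which cells offer stays.
Apart from its first station $B_d$ and possibly its last station $A_d$, the route visits only stations to the right of $B_d$ or to the left of $A_d$.
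None of these is open.
This includes the ends of cells, since they are ports, stations $P_i$, or $R$.
Consequently, a journey at an open station can only stay, except that at the first tick of the window it can begin the route from $B_d$.
Once it has begun the route, it has to make all its moves in turn, because during the windows the initial links of $L_w$ offer moves from the stations $P_i$ only at pauses.
At a pause it has to make such a move.

If $c=0$, the journey therefore stays at $B_0$ throughout phase 3 and crosses the cell.
Let $c>0$.
The journey stays at $B_c$ during the windows of colour greater than $c$.
No move departs from $B_c$ at the first tick of a window of smaller colour, or at the first tick of phase 4.
So the journey takes a route of colour $c$, which brings it to some $W_i$ or to some $A_c$.
The station $A_c$ is open in all later windows, so the journey stays there until phase 4.
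This gives the third kind.\qed
\end{proof}

\begin{lemma}\label{lem:reject}
If $w$ is not accepted, every journey in $N_w$ goes from the left end to the right end of some cell $C_{i,m}$.
Moreover, (S2) holds.
\end{lemma}
\begin{proof}
We go through the kinds of Lemma~\ref{lem:journeys}.
The first gives the ends of $C_{0,0}$.
No move departs from $P_{n+1}$ at tick $1$, so no journey crosses the faulty cell.
A journey of the second kind therefore joins the ends of a cell $C_{i,m}$ that it crosses, or it starts at $P_i$ and crosses $C_{i-1,0}$.
In the latter case it joins the ends of $C_{i,0}$.

Consider a journey that follows a route from a cell $C$.
After the first run of the route, it is at the right end of $C$.
The route continues with a pause or with a move from a port $y_a$.
Neither is possible at $R$, so $C=C_{i,m}$ for some $i$ and $m$.
\begin{itemize}
\item If $m<n$, the journey is at $P_m$.
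The route must be $\mathit{load}(w_{m+1})$, and the journey ends at $P_{m+1}$.
\item If $m=n$, it is at $P_n$, and the route must be $\mathit{enter}$.
The only cell with left end $P_n$ is $C_{n,0}$, so the journey ends at the port $y_\#$ of that cell.
\item If $m>n$, it is at the port $y_{c_m}$ of $C_{n,h(m)}$.
As $c_m\neq f$, the route belongs to an instruction $(c_m,e,c)$.
If $e\neq\varepsilon$, some cell must have its left end at the port $x_e$ of $C_{n,h(m)}$.
This can only be $C_{n,h(m)+1}$, so $e=c_{h(m)+1}$.
In either case the instruction applies to the queue $c_{h(m)+1}\cdots c_m$, so it is the one that the machine executes.
Thus $c=c_{m+1}$, and the journey ends at the port $y_c$ of $C_{n,h(m+1)}$.
\end{itemize}
In each case the journey joins the ends of $C_{i,m+1}$.

By Lemma~\ref{lem:step}, $u\sqsubseteq v$ holds in the graph $G$ of $N_w$.
We have $(W_0,R)\in\sem{p_w}G$.
The term $q_w$ ends with $v$, the inclusion $v\sqsubseteq u$ holds, and no journey ends at $R$.
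Hence $(W_0,R)\notin\sem{q_w}G$.
The only move at tick $0$ arrives at $P_{n+1}$, from which nothing departs at tick $1$, so $\sem zG=\emptyset$.
If $w$ is rejected, $N_w$ has finitely many cells.\qed
\end{proof}

\section{A Simulation with Composition and Intersection}\label{sec:intersection}

Without converse, a match cannot wait in one place, and all grown graphs are acyclic.
We therefore keep the queue in a word and rewrite it.
Merging the rewrite rules into one inclusion has a side effect: each step leaves a pair of brackets around its result.
We first give a rewriting system in which these brackets do not pile up.

\subsection{Rewriting with Brackets}

Let $\Sigma$ consist of $\Gamma$, the end markers $\lend$ and $\rend$, and \emph{arrows} $\la c$ and $\ra c$ for $c\in\Gamma$.
The system $S$ has the following rules.
\begin{align}
\lend\,\la a\,e&\to\lend\lend\lend\,\ra c&&\text{for each instruction $(a,e,c)$ with $e\in\Gamma$}\label{r:read}\\
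\lend\,\la a&\to\lend\lend\,\ra c&&\text{for each instruction $(a,\varepsilon,c)$}\label{r:skip}\\
\ra c\,b&\to b\,\ra c&&\text{for $b,c\in\Gamma$}\label{r:right}\\
\ra c\,\rend&\to\la c\,c\,\rend\rend\rend&&\text{for $c\in\Gamma\setminus\{f\}$}\label{r:write}\\
b\,\la c&\to\la c\,b&&\text{for $b,c\in\Gamma$}\label{r:left}\\
b\,\ra f\,\rend&\to\ra f&&\text{for $b\in\Gamma\cup\{\lend\}$}\label{r:erase}
\end{align}
Write $F$ for the word $\ra f$, and let $H$ be the set of right-hand sides.
No word in $H$ contains a left-hand side.
The \emph{start word} for an input $w$ of length $n$ is $\lend\lend\,\la\#\,w\,\#\,\rend^{n+4}$.

For each $h\in H$, take two \emph{brackets} $\langle_h$ and $\rangle_h$.
A \emph{gap} of a word is the space between two consecutive letters from $\Sigma$, or one of the two \emph{outer} spaces before the first and after the last such letter.
For each rule $l\to h$ of $S$, the system $S'$ has all rules
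\[ l'\to\langle_h\;h\;\rangle_h \]
in which $l'$ arises from $l$ by inserting at most two brackets into each gap that is not outer.
This system is finite.

\begin{lemma}\label{lem:rewriting}
If $w$ is accepted, $S'$ derives $\langle_F\,F\,\rangle_F$ from the start word.
Otherwise no word that $S$ derives from the start word contains $F$.
If $w$ is rejected, the derivations of $S$ from the start word have bounded length.
\end{lemma}
\begin{proof}
Represent a queue $Q$ with last letter $a$ by a word $\lend^i\,\la a\,Q\,\rend^j$ with $i\ge2$ and $j=i+|Q|+1$.
The start word has this form.
A rule applies to such a word exactly if an instruction applies to $Q$.
Rule~(\ref{r:read}) or~(\ref{r:skip}), followed by applications of~(\ref{r:right}), then gives a word $X\,\ra c\,\rend^j$ with $|X|=j$.
If $c\neq f$, rules~(\ref{r:write}) and~(\ref{r:left}) lead to a representation of the next queue.
All these steps are forced, which proves the last two claims.
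If $c=f$, then $j$ applications of~(\ref{r:erase}) give $F$.

To carry out this derivation in $S'$, we show that no gap ever holds more than two brackets.
A step removes the gaps inside its left-hand side, creates empty gaps inside its right-hand side, and adds one bracket to each of the two bordering gaps.
The arrow has a gap \emph{ahead}, on the side to which it points, and a gap \emph{behind}.
Until~(\ref{r:erase}) is used, the following invariant holds:
\begin{itemize}
\item the outer gaps, the gap behind the arrow, the gap between the last two $\lend$ and the gap between the first two $\rend$ are empty;
\item the gap ahead holds at most two brackets, and every other gap at most one.
\end{itemize}
Indeed, each of the rules~(\ref{r:read})--(\ref{r:left}) removes the gap ahead and creates a new gap behind.
One bordering gap becomes the new gap ahead.
The other bordering gap was empty.
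For~(\ref{r:right}) and~(\ref{r:left}) it is the old gap behind.
For~(\ref{r:read}), (\ref{r:skip}) and~(\ref{r:write}) it is one of the two named gaps between end markers, and a new empty gap takes over that role.

Each application of~(\ref{r:erase}) removes both gaps next to the arrow, and adds one bracket to each of the gaps that take their place.
These then hold at most two.
Only the last application touches the outer gaps, so the result is $\langle_F\,F\,\rangle_F$.\qed
\end{proof}

\subsection{One Inclusion for All Rules}

We allow several relation symbols for the moment.
Number the rules of $S'$ as
\[ a_j\,\mu_j\,b_j\to\langle_{h_j}\,h_j\,\rangle_{h_j}\qquad(1\le j\le N), \]
with $a_j,b_j\in\Sigma$ and a possibly empty word $\mu_j$.
The relation symbols are the letters of $\Sigma$, symbols $\lambda_h,\lambda'_h,\rho'_h,\rho_h$ for $h\in H$, and symbols $\sigma_j,\tau_j$ for $1\le j\le N$.
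Let $\bar\mu_j$ be $\mu_j$ with each $\langle_h$ replaced by $\lambda_h\lambda'_h$ and each $\rangle_h$ by $\rho'_h\rho_h$.
Put
\[ u=\sigma_1\bar\mu_1\tau_1\ \sigma_2\bar\mu_2\tau_2\ \cdots\ \sigma_N\bar\mu_N\tau_N . \]
For each $j$, factor $u=\alpha_j\,\bar\mu_j\,\beta_j$, where $\alpha_j$ ends with $\sigma_j$ and $\beta_j$ begins with $\tau_j$.
For $a\in\Sigma$ put
\[ \hat a=a\ \sqcap\bigsqcap_{j:\,a_j=a}\lambda_{h_j}\alpha_j\ \sqcap\bigsqcap_{j:\,b_j=a}\beta_j\,\rho_{h_j}, \]
omitting empty intersections.
Extend this notation to words over $\Sigma$ by composition.
Let $p_w=\hat s$ for the start word $s$, fix some $g\in H\setminus\{F\}$, and put
\[ v=\bigsqcap_{h\in H}\lambda'_h\,\hat h\,\rho'_h,\qquad q_w=\lambda_F\lambda'_F\,F\,\rho'_F\rho_F,\qquad z=\lambda_F\lambda'_g . \]

The copies of the graphs $\E(\hat a)$ from which $\E(p_w)$ and $\E(v)$ are assembled are called \emph{blocks}, and their ends are \emph{main vertices}.
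The vertex between $\lambda_{h_j}$ and $\alpha_j$ in a block is its \emph{left $j$-port}.
The vertex between $\beta_j$ and $\rho_{h_j}$ is its \emph{right $j$-port}.

\begin{definition}[Regular, Skeleton]
A graph is \emph{regular} if it arises from $\E(p_w)$ by repeatedly attaching $v$ at a pair $(x,y)$, where $x$ is a left $j$-port and $y$ is a right $j$-port for the same $j$.
Its \emph{skeleton} is a graph on the main vertices.
It has an $a$-edge for each block $\E(\hat a)$.
For each attachment, with $h=h_j$, it has two more edges.
A $\langle_h$-edge goes from the left end of the block of $x$ to the beginning of $\hat h$ in the attached copy.
A $\rangle_h$-edge goes from the end of that $\hat h$ to the right end of the block of $y$.
\end{definition}

\begin{lemma}\label{lem:matches}
Let $G$ be regular.
Then $(x,y)\in\sem uG$ if and only if, for some $j$, the skeleton has a path labeled $a_j\mu_jb_j$ such that $x$ is the left $j$-port of its first block and $y$ is the right $j$-port of its last block.
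\end{lemma}
\begin{proof}
First consider paths in $G$ that start at a main vertex.
An edge with a label in $\Sigma$ is an edge of the skeleton.
A $\lambda_h$-edge leads to a left $j$-port with $h_j=h$, and a $\lambda'_h$-edge from there enters $\hat h$ in a copy attached at that port.
A $\rho'_h$-edge leads from the end of $\hat h$ to a right $j$-port, whose only outgoing edge is labeled $\rho_{h_j}$.
So the paths from a main vertex labeled $\lambda_h\lambda'_h$ or $\rho'_h\rho_h$ correspond exactly to the skeleton edges labeled $\langle_h$ or $\rangle_h$.

A path labeled $u$ begins with $\sigma_1$, and such edges leave only left ports.
From a left $j$-port, the path has to follow the branch $\alpha_j$ to the right end of its block, because the inner vertices of that branch have one outgoing edge.
It then reads $\bar\mu_j$, which amounts to reading $\mu_j$ in the skeleton.
Next it takes a $\tau_j$-edge from a main vertex.
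This is the first edge of a branch $\beta_j$, which it has to follow to a right $j$-port.
Conversely, these three pieces always form a path labeled $u$.\qed
\end{proof}

\begin{lemma}\label{lem:many}
The terms above form a simulation, and the graph in (S2) can be taken acyclic.
\end{lemma}
\begin{proof}
Let $G_0=\E(p_w)$.
Obtain $G_{t+1}$ from $G_t$ by attaching $v$ at every pair in $\sem u{G_t}$ at which it has not been attached before.
Each $G_t$ is finite, and it is regular by Lemma~\ref{lem:matches}.
The union $G$ is grown from $p_w$ and satisfies $u\sqsubseteq v$.
It is acyclic, since each copy of $\E(v)$ runs parallel to an existing directed path.

In the skeleton, an attachment for rule $j$ adds a new path labeled $\langle_{h_j}h_j\rangle_{h_j}$, parallel to a path labeled $a_j\mu_jb_j$.
It also adds an isolated path labeled $h$ for each $h\neq h_j$.
No word in $H$ contains a left-hand side of $S$, so nothing is ever attached to these isolated paths.
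Call a skeleton path \emph{full} if it joins the ends of $\E(p_w)$.
By induction, every skeleton edge outside the isolated paths lies on a full path.

By Lemma~\ref{lem:matches}, the set of labels of full paths in $G$ is closed under the rules of $S'$.
If $w$ is accepted, it therefore contains $\langle_F\,F\,\rangle_F$, by Lemma~\ref{lem:rewriting}.
So $q_w$ relates the ends of $\E(p_w)$.
Also, a copy of $\E(v)$ is attached at a left $j$-port with $h_j=F$, so $\sem zG\neq\emptyset$.
This proves (S1).

For (S2), we claim that $S$ derives the label of every full path in $G_t$, with its brackets erased, from the start word.
We also claim that it can do so in at least $t$ steps if $t>0$ and the path does not lie in $G_{t-1}$.
To see this, replace each new path of round $t$ on the full path by the path for which it was attached.
The result is a full path in $G_{t-1}$, and each replacement undoes one step of $S$.
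If $t\ge2$, the substituted paths do not lie in $G_{t-2}$, since the attachment would otherwise have been made earlier.
Both claims follow by induction on $t$.

Suppose that $w$ is not accepted.
By the first claim and Lemma~\ref{lem:rewriting}, no attachment is made for a rule with $h_j=F$.
The skeleton thus has no $\langle_F$-edge, and $q_w$ does not relate the ends of $\E(p_w)$.
A $\lambda_F$-edge either lies inside a branch $\alpha_j$ or $\beta_j$, where only $\lambda'_F$ can follow, or leads to a port at which nothing is attached.
Hence $\sem zG=\emptyset$.
If $w$ is rejected, the second claim bounds the number of rounds that add anything, so $G$ is finite.\qed
\end{proof}

\subsection{Reduction to One Symbol}\label{sec:onesymbol}

Number the symbols as $\ell_1,\ell_2,\dots$.
Adapting~\cite{TVZ}, put $\ell_i^\circ=r\,(r\sqcap r^{i+1})\,r$.
Let $e^\circ$ be the result of this substitution in a term $e$.
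Let $G^\circ$ be the graph $G$ with each $\ell_i$-edge replaced by a copy of $\E(\ell_i^\circ)$.

\begin{lemma}\label{lem:one}
The terms $u^\circ,v^\circ,z^\circ,p_w^\circ,q_w^\circ$ form a simulation.
\end{lemma}
\begin{proof}
We have $\E(e^\circ)=\E(e)^\circ$ and $\sem eG\subseteq\sem{e^\circ}{G^\circ}$, so (S1) carries over.
For (S2) it suffices to show that $\sem{\ell_i^\circ}{G^\circ}=\sem{\ell_i}G$ when $G$ is acyclic, since equality for all terms then follows by induction.

The graph $G^\circ$ is acyclic too.
Call the edge for the first $r$ in $r\sqcap r^{i+1}$ the \emph{middle edge} of its copy.
Every other edge is the only edge into its target or the only edge out of its source.
By acyclicity, no longer path runs parallel to such an edge.
The only longer path parallel to a middle edge is the one in its own copy.
So $r\sqcap r^{i+1}$ denotes exactly the middle edges of the copies of $\E(\ell_i^\circ)$.
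Each of these can be preceded and followed by just one edge, which gives the claim.\qed
\end{proof}

\section{Proofs of Undecidability}\label{sec:undecidable}

\subsection{Entailment}

\begin{theorem}\label{thm:main}
Let $O$ consist of composition and either converse or intersection.
There is an equation $\phi$ between $O$-terms over one symbol $r$ for which no decidable set separates the following two sets of equations between $O$-terms over $r$:
\begin{enumerate}
\item those that $\phi$ entails;
\item those that fail in some finite model of $\phi$.
\end{enumerate}
In particular, entailment from $\phi$ is undecidable, both over all graphs and over finite graphs.
The same statement holds with inclusions in place of equations.
\end{theorem}
\begin{proof}
There is a simulation by $O$-terms over $r$: by Lemmas~\ref{lem:accept} and~\ref{lem:reject} for converse, and by Lemma~\ref{lem:one} for intersection.
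If $w$ is accepted, $u\sqsubseteq v$ entails $p_w\sqsubseteq q_w$ by (S1) and Lemma~\ref{lem:grown}.
If $w$ is rejected, $p_w\sqsubseteq q_w$ fails in a finite model of $u\sqsubseteq v$ by (S2).
A decidable separating set would thus contradict Lemma~\ref{lem:machine}.
This proves the statement for inclusions.

With intersection, each inclusion $e\sqsubseteq e'$ can be written as $e=e\sqcap e'$.
With converse, Lemma~\ref{lem:valid} shows that our inclusions are equivalent to the equations $u=v$ and $p_w=q_w$.
Finally, the consequences of $\phi$ over all graphs form a separating set, and so do its consequences over finite graphs.\qed
\end{proof}

So even for this one sentence, saturation combined with an exhaustive search for finite countermodels cannot terminate on all inputs.
The next theorem shows that the choice of operations is optimal.
Its decidable cases follow from standard arguments.

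\begin{theorem}\label{thm:classification}
Let $O$ be a subset of the three operations.
Each of the following problems is undecidable if and only if $O$ contains composition and at least one other operation.
\begin{enumerate}
\item Given two inclusions between $O$-terms over any number of symbols, does the first entail the second?
\item Given finitely many equations and inclusions between $O$-terms over one symbol, is the last entailed by the others?
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} gives the undecidable cases.
Without composition, whether a pair is in $\sem eG$ depends only on the edges between its vertices.
A countermodel can then be restricted to at most two vertices, and both problems are decidable.

With composition alone, terms are nonempty words.
Split equations into inclusions, and read each premise $l\sqsubseteq l'$ as a rewrite rule $l\to l'$.
Then $p\sqsubseteq q$ is entailed exactly if $q$ can be derived from $p$.
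One direction is monotonicity of composition.
For the other, start from $\E(p)$ and keep attaching right-hand sides at all matches of left-hand sides.
The union is a model, in which every path between the ends of $\E(p)$ has a derivable label.

With one rule, the lengths along a derivation are monotone, so only words of length at most $\max(|p|,|q|)$ need to be searched.
With one symbol, every step can be performed at the front of the word, and reachability under finitely many prefix rewriting rules is decidable~\cite{Buchi}.\qed
\end{proof}

\subsection{Consistency}\label{sec:consistency}

Sentences between plain terms are always consistent, so we now admit $\one$, $\top$ and $\bot$, and constants where stated.

\begin{theorem}\label{thm:consistency}
With one ordinary symbol, consistency is undecidable for each of the following kinds of input:
\begin{enumerate}
\item one sentence, with two constants;
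\item two sentences, without constants;
\item three inclusions, without constants, even if the only operations are composition and either converse or intersection.
\end{enumerate}
With any number of ordinary symbols and all operations, consistency is decidable for one sentence with at most one constant, and for two inclusions without constants.
\end{theorem}
\begin{proof}
\emph{Three inclusions.}
Take either simulation over $r$, and consider
\[ \{\,u\sqsubseteq v,\quad \top\sqsubseteq\top\,p_w\top,\quad z\sqsubseteq\bot\,\}. \]
If $w$ is not accepted, (S2) gives a model.
If $w$ is accepted, (S1) and Lemma~\ref{lem:grown} show that $z$ is nonempty in every model of the first two inclusions.

\smallskip\noindent\emph{One or two sentences.}
Let $\Delta=\langle g_1,\dots,g_n\mid R_1,\dots,R_m\rangle$ be a finitely presented group with an undecidable word problem, which exists by the Novikov--Boone theorem~\cite{Boone}.
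Put $\kappa_j=r\sqcap r^j$ and $t_i=\kappa_{2i}\,(\kappa_{2i+1})\cv$.
For a nonempty group word $X$, let $t_X$ be the term obtained by replacing $g_i$ by $t_i$ and $g_i^{-1}$ by $t_i\cv$.
Let $d_1,\dots,d_{2n}$ list the terms $t_i\,t_i\cv$ and $t_i\cv\,t_i$.
For a term $e$, let $\Phi(e)$ be the sentence
\[ \one=\bigl(\one\sqcap e\sqcap d_1\sqcap\dots\sqcap d_{2n}\sqcap t_{R_1}\sqcap\dots\sqcap t_{R_m}\bigr)\,d_1\cdots d_{2n}. \]
It holds exactly if $e$ is reflexive and the $t_i$ are permutations that satisfy the relators.
These conditions clearly suffice.
Conversely, the first factor must be total, so it is the identity, and all terms intersected in it are reflexive.
A product of reflexive relations contains each factor, so every $d_i$ is the identity.
Hence the $t_i$ are permutations, and the reflexive permutations $t_{R_j}$ are the identity.

For constants $a\neq b$, consider the two sets
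\[ \{\,\Phi(\top\,a\,t_X\,b\,\top)\,\}\qquad\text{and}\qquad\{\,\Phi(\top),\ \ t_X\sqcap\one=\bot\,\}. \]
If $X$ is trivial in $\Delta$, then $\Phi$ forces $t_X$ to be the identity, and both sets are inconsistent.
We show that both are consistent otherwise.

A \emph{sheet} has the elements of $\Delta$ as its \emph{group vertices}, and has $t_i$ attached at $(\gamma,\gamma g_i)$ for all $\gamma$ and $i$.
Start with one sheet.
For each of its other vertices, add a fresh sheet that has this vertex as its neutral element, and repeat this for the new sheets forever.
In the union, every vertex is a group vertex of exactly one sheet.

Sheets are acyclic and are glued at single vertices in the shape of a tree.
So a directed path between two vertices of a sheet remains in that sheet.
It even remains in one copy of some $\E(\kappa_j)$, because within the sheet the left ends of these copies have no incoming edges and the right ends have no outgoing edges.
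Hence $\kappa_j$ denotes exactly the pairs of ends of the copies of $\E(\kappa_j)$.
It follows that $t_i$ is multiplication by $g_i$ on the group vertices of every sheet.
If $X$ is nontrivial, $t_X$ has no fixed point, and we have a model of the second set.
For the first set, name some vertex $a$ and its image under $t_X$ $b$.

\smallskip\noindent\emph{The decidable cases.}
A term that contains $\bot$ denotes the empty relation.
Let $G^+$ and $G^-$ be the standard graphs on one vertex in which all ordinary symbols are full and empty respectively.
They exist if there is at most one constant.

A single sentence holds in $G^+$ unless $\bot$ occurs on exactly one side.
In that case it says that some term $e$ without $\bot$ is empty.
If $e$ contains an ordinary symbol, this holds in $G^-$.
Otherwise it fails in every standard graph, since $e$ relates the constant, or any vertex if there is no constant, to itself.

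Now take two inclusions without constants, and suppose that neither $G^+$ nor $G^-$ is a model.
One inclusion fails in $G^+$, so it says that a term $e$ without $\bot$ is empty.
If $e$ has no ordinary symbol, there is no model.
Otherwise this inclusion holds in $G^-$, so the other one, say $e_1\sqsubseteq e_2$, fails there.
Then $e_1$ is built from $\one$ and $\top$, and simplifies to one of them.
If $e_2$ contains $\bot$, there is no model.
Otherwise $e_1\sqsubseteq e_2$ is a formula $\forall x\,\exists\bar s\,\psi$ or $\forall x\,\forall y\,\exists\bar s\,\psi$, where $\psi$ is a conjunction of atoms and equalities.

If the equalities force $x=y$, it suffices to inspect the graphs on one vertex.
If not, eliminate the equalities by substitution and introduce Skolem functions.
This gives finitely many positive unit clauses without equality.
Emptiness of $e$ likewise gives one negative clause without equality.
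By Herbrand's theorem, these clauses are unsatisfiable exactly if the atoms of the negative clause can be unified simultaneously with renamed copies of unit clauses.
There are finitely many choices to try.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

One fixed sentence over one relation symbol can have an undecidable entailment problem, as soon as composition is combined with converse or with intersection.
This remains true over finite graphs.
Consistency is undecidable for one sentence over one ordinary symbol, given all three operations, identity, top and two constants.
Bounds on the number of sentences and symbols therefore cannot turn saturation into a decision procedure; further restrictions, for instance on the shape of the terms, are needed.

Our fixed sentences are long, because they contain the instructions of a machine with an undecidable acceptance problem.
We leave open how short such a sentence can be.

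\end{document}
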